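# Optimal Mixing of Tempered Determinantal Batches in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched Gaussian process optimization can choose a diverse set of $B$ evaluations by sampling from a determinantal point process (DPP) with kernel $L=I+\sigma^{-2}K$, or by maximizing the same determinant. Drawing a batch $S$ with probability proportional to $\det(L_S)^p$ interpolates between the two rules. The theory of log-concave polynomials gives optimal mixing bounds for this distribution when $p\le1$, and does not apply when $p>1$. We prove that, for every $p\le2$ and every fixed noise level, the Markov chain that swaps one point at a time mixes in $O(B\log B)$ steps. This order is optimal, and the bound does not depend on the covariance function, the dimension or the size of the domain. For $1\le p\le2$, the relaxation time is at most $(1+\sigma^{-2})^{p-1}B$. The exponent two is sharp: for every $p>2$ there is a fixed noise level at which the chain can need exponentially many steps. The upper bounds follow from variance and entropy inequalities for the product of this DPP with an arbitrary log-concave distribution. They therefore also cover DPP batches under any matroid constraint.

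## 1 Introduction

When an expensive function can be evaluated at several points in parallel, a Bayesian optimizer must commit to a whole batch before seeing any of its values. Nearby points give nearly the same information, so a good batch is spread out. Kathuria, Deshpande and Kohli [1] expressed this requirement through the matrix $L=I+\sigma^{-2}K$, where $K$ is the posterior covariance and $\sigma^2$ is the noise variance. Their rule DPP-SAMPLE draws a batch with probability proportional to $\det L_S$, using the swap chain of [3]. Their rule DPP-MAX greedily maximizes $\det L_S$, and coincides with UCB-PE [2].

Sampling and maximization are the cases $p=1$ and $p\to\infty$ of the distribution $\nu_p(S)\propto\det(L_S)^p$. Raising $p$ increases the expected information in the batch, but exact maximization is NP-hard. How far can one move from sampling toward maximization while keeping the same simple chain, at the same speed?

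### 1.1 Contributions

We show that the answer is $p=2$ (Theorems 3.1 and 3.4). Up to that exponent, the swap chain contracts relative entropy at rate $\Omega(1/B)$ and mixes in $O(B\log B)$ steps from any start. The constants depend only on $\sigma$. A batch can thus be drawn after reading $O(B^2\log B)$ kernel entries in expectation, however large the domain is.

The proof relies on the particular form of the kernel in [1]: it dominates the identity and has bounded *diagonal*. Its largest eigenvalue may grow with the domain, and we make no assumption that interactions are weak or of short range. Three ingredients are involved.

1. A Bochner-type argument reduces the spectral gap to the smallest eigenvalue of a matrix of squared partial correlations.
2. We bound that eigenvalue below by $1/(1+\sigma^{-2})$, for every batch.
3. To pass from variance to entropy, we gradually reveal a hidden DPP inside the batch. Once it is fully revealed, the remaining distribution is log-concave. We show that a constant fraction of the entropy survives this process.

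The arguments apply to $w(S)\det L_S$ for any log-concave weight $w$ (Theorems 3.2 and 3.3). The weight may be a matroid constraint or a second DPP with an arbitrary kernel. We also obtain a domain-independent spectral gap for a sampler of noise-free volumes (Corollary 3.5). Our results concern the generation of batches, and we neither use nor claim a regret bound.

### 1.2 Related Work

Anari, Oveis Gharan and Rezaei [3] proved polynomial mixing at $p=1$. For $p\le1$, the distribution $\nu_p$ is log-concave [4, 5], and optimal mixing follows from [6, 7]. Larger exponents were raised as an open direction by Kulesza and Taskar [8]. Mariet, Sra and Jegelka [9] gave mixing bounds that depend on $p$ and the eigenvalues of the kernel. Ohsaka [10] proved hardness for a very large constant exponent.

The closest recent results are the approximation schemes for common bases of two matroids by OpenAI [11] and by Chen and Liu [12]. The latter also treats matroid-constrained DPPs and products of two DPPs, which include $p=2$. These algorithms need no regularity assumption, and their running times are polynomial in the size of the ground set. Polynomial-time tractability is therefore not our claim. Our contribution is the optimal, domain-independent rate, in both variance and entropy, for the swap chain itself.

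Several techniques come from earlier work.

- The discrete Bochner method is due to Boudou, Caputo, Dai Pra and Posta [13]. Positive definiteness of $1-e^{-\phi}$, for a pair potential $\phi$, was used within that method in [14].
- Quadratic signature conditions drive the analysis in [11]. To our knowledge, [12] also uses a Bochner-type inequality, for a softened product of two measures.
- Our entropy argument follows the localization framework of Chen and Eldan [15].
- Lemma 5.4 is the entropic independence argument of [16].

## 2 Preliminaries

### 2.1 Batches in Gaussian Process Optimization

In each round, the method of [1] picks one point with an acquisition function and the others from a relevance region. Let $\mathcal X$ be that region, with $|\mathcal X|=n$, and let $B\le n$ be the number of points to be chosen from it. Let $K$ be the posterior covariance on $\mathcal X$, with $K_{xx}\le1$. The information gain of a batch $S$ is $\mathcal I(S)=\frac12\log\det L_S$, where $L=I+\sigma^{-2}K$.

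Call a real symmetric matrix $L$ **$\kappa$-regular** if $L\succeq I$ and $L_{xx}\le\kappa$ for all $x$. The matrix above is $\kappa$-regular with $\kappa=1+\sigma^{-2}$. We write $R+u$ and $S-i$ for adding and removing a point. Taking Schur complements gives

$$1\le\frac{\det L_{R+u}}{\det L_R}\le\kappa\qquad(u\notin R).\tag{1}$$

### 2.2 Tempered DPPs and Log-Concave Weights

For $p\ge0$, let $\nu_p(S)=\det(L_S)^p/Z_p$ on sets of size $B$. Its Shannon entropy satisfies $H(\nu_p)+2p\,\mathbb E_{\nu_p}\mathcal I=\log Z_p$, an identity used in [1] at $p=1$. For $p>0$ this yields

$$\max_S\mathcal I(S)-\mathbb E_{\nu_p}\mathcal I\le\frac{H(\nu_p)}{2p}\le\frac{B\log n}{2p}.$$

A nonzero weight $w\ge0$ on $B$-subsets is **log-concave** if $\sum_Sw(S)\prod_{i\in S}z_i$ is Lorentzian, or equivalently strongly log-concave. We use the following published facts.

**(F1)** [4, 5] The support of a log-concave $w$ is the set of bases of a matroid. Log-concavity is preserved by multiplying by $\prod_{i\in S}z_i$ with $z_i>0$, and by passing to a nonzero contraction $J\mapsto w(T\cup J)$ on subsets of $\mathcal X\setminus T$. For $|U|=B-2$, the matrix with zero diagonal and off-diagonal entries $w(U+i+j)$, $i,j\notin U$, has at most one positive eigenvalue.

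**(F2)** [3, 4, 5] The indicator of the bases of a matroid is log-concave. So is $S\mapsto\det M_S$ for $M\succeq0$, when it is nonzero. If $w$ is log-concave, then so is $w^s$ for $0<s\le1$.

### 2.3 The Swap Chain

Let $\nu$ be a distribution on $B$-subsets. Its **swap chain** $P$ deletes a uniformly random point of the current set, leaving a set $R$. It then adds $u\notin R$ with probability proportional to $\nu(R+u)$.

For a function $F$ on subsets, and distinct $i,j\in S$, put

$$\nabla_iF(S)=F(S)-F(S-i),\qquad \nabla_{ij}F(S)=F(S)-F(S-i)-F(S-j)+F(S-i-j).$$

If $F$ is extended from $B$-sets to $(B-1)$-sets by $F(R)=\mathbb E_\nu[F(S)\mid S\supset R]$, the Dirichlet form of $P$ is

$$\mathcal E(F,F)=\frac1B\,\mathbb E_\nu\sum_{i\in S}(\nabla_iF)^2.\tag{2}$$

The spectral gap is $\inf_F\mathcal E(F,F)/\operatorname{Var}_\nu F$. The relaxation time is its reciprocal.

Let $\operatorname{kl}(x,y)=x\log(x/y)-x+y$. For nonnegative weights $m$ and $f\ge0$, define

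$$\operatorname{Ent}_mf=\inf_{a>0}\sum_Sm(S)\operatorname{kl}(f(S),a).$$

The optimal $a$ is the $m$-average of $f$. This quantity is nondecreasing and positively homogeneous in $m$. Write $m|R$ for the unnormalized restriction of $m$ to supersets of $R$. We say that $\nu$ **factorizes entropy with constant $C$** if

$$\operatorname{Ent}_\nu f\le C\sum_{|R|=B-1}\operatorname{Ent}_{\nu|R}f\qquad\text{for all }f\ge0.\tag{3}$$

For $f=\pi/\nu$, the deletion step reduces $\mathrm{KL}(\pi\|\nu)$ by exactly $B^{-1}\sum_R\operatorname{Ent}_{\nu|R}f$. The addition step cannot increase it. Hence (3) implies

$$\mathrm{KL}(\pi P\|\nu)\le\Big(1-\frac1{CB}\Big)\mathrm{KL}(\pi\|\nu).\tag{4}$$

**(F3)** [6] For a log-concave distribution, the deletion step contracts relative entropy by the factor $1-1/B$. Equivalently, (3) holds with $C=1$.

## 3 Main Results

We first state the guarantee for tempered batches. We then give the two general inequalities behind it, show that the range of exponents is sharp, and treat the noise-free case. Throughout,

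$$C_\kappa=\exp\big(1500(2\kappa)^7\big).$$

We have not tried to optimize this constant.

### 3.1 The Tempered Sampler

---

**Algorithm 1: Tempered DPP batch**

**Input:** a $\kappa$-regular $L$, an exponent $p$, any $B$-set $S$, and a number of steps $m$.

Repeat $m$ times:

1. Delete a uniformly random point of $S$, leaving $R$.
2. Draw $u$ uniformly from $\mathcal X\setminus R$ and accept it with probability $\big(\det L_{R+u}/(\kappa\det L_R)\big)^p$. Redraw until a point is accepted.
3. Set $S=R+u$.

**Return** $S$.

---

By (1), this implements the swap chain of $\nu_p$ with at most $\kappa^p$ proposals per step in expectation. If $L_R^{-1}$ is maintained by rank-one updates, a proposal costs $B$ kernel entries and $O(B^2)$ arithmetic operations.

**Theorem 3.1.** *Let $L$ be $\kappa$-regular and $0\le p\le2$. The following hold for all $1\le B\le n$.*

*(a) The swap chain of $\nu_p$ has relaxation time at most $\kappa^{\max(p-1,0)}B$.*

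*(b) The distribution $\nu_p$ factorizes entropy with constant $C_\kappa$.*

*(c) For $0<\varepsilon\le1/2$, and from any starting set, the chain is within total variation distance $\varepsilon$ of $\nu_p$ after*

$$\Big\lceil B\log\frac{2B}\varepsilon\Big\rceil+\Big\lceil C_\kappa B\log\frac{2\kappa^4B^2}{\varepsilon^2}\Big\rceil=O_\kappa\Big(B\log\frac B\varepsilon\Big)\quad\text{steps.}$$

*(d) If $F$ changes by at most $1$ under each swap, then $\nu_p(F-\mathbb EF\ge t)\le\exp(-2t^2/(C_\kappa B))$ for $t\ge0$.*

*Proof.* See Appendix 5.3. ∎

The order $B\log B$ cannot be improved. Take $L=I$ and $n\ge B^3$. With probability $1-o(1)$, a stationary batch is disjoint from the starting set. Deleting all the starting points takes $(1-o(1))B\log B$ steps, by the coupon collector bound.

### 3.2 Spectral Gap and Entropy Decay for Products

**Theorem 3.2.** *Let $w$ be log-concave, let $L$ be $\kappa$-regular, and let $0\le r\le1$. The swap chain of $\nu(S)\propto w(S)\det(L_S)^r$ has spectral gap at least $1/(\kappa^rB)$.*

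*Proof.* See Appendix 5.1. ∎

**Theorem 3.3.** *Let $w$ be log-concave and let $L$ be $\kappa$-regular. Then $\nu(S)\propto w(S)\det L_S$ factorizes entropy with constant $C_\kappa$.*

*Proof.* See Appendix 5.2. ∎

Neither constant depends on $w$. For example, suppose each of $B$ workers has its own list of feasible experiments, and a batch takes one from each list. This is a partition matroid constraint. The constrained DPP has relaxation time at most $(1+\sigma^{-2})B$ and satisfies (4).

### 3.3 Exponents Above Two

**Theorem 3.4.** *(a) If $L$ is $\kappa$-regular and $2<p<2+\kappa^{-2}$, the swap chain of $\nu_p$ has spectral gap at least $(\kappa^{-1}-(p-2)\kappa)/B$.*

*(b) Fix $p>2$ and $0<\sigma\le(p-2)/(4p)$. For every sufficiently large even $B$, there is a covariance matrix $K$ on $2B$ points, with unit diagonal, for which the swap chain of $\nu_p$ has spectral gap at most $e^{-(p-2)B/6}$.*

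*Proof.* See Appendix 5.4. ∎

Thus the chain mixes in $O_\sigma(B\log B)$ steps for all covariances and all noise levels if and only if $p\le2$.

### 3.4 Noise-Free Volume Sampling

A small amount of artificial noise, followed by rejection, extends Theorem 3.2 to unregularized determinants of rank $B$.

**Corollary 3.5.** *Let vectors $(v_x)_{x\in\mathcal X}$ span $\mathbb R^B$, let $1\le p\le2$, and let $\mu(S)\propto|\det(v_x:x\in S)|^{2p}$. There is a distribution $\nu$ of the form in Theorem 3.2 with the following properties. Its swap chain has relaxation time at most $B(1+B^2)^{p-1}$. Rejection sampling from $\nu$ produces $\mu$, with acceptance probability at least $e^{-p}$.*

*Proof.* See Appendix 5.5. ∎

The distribution $\nu$ is explicit once the vectors are put in Lewis position. Only that preprocessing step and the cost of a swap involve $n$; the relaxation time does not.

## 4 Conclusion

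The determinantal batch sampler can be sharpened from $\det$ to $\det^2$ without changing the order of its mixing time, and no larger exponent has this property at every noise level. The same entropy bound holds for DPP batches under matroid constraints.

The dependence on the noise remains open. Our relaxation time is at most linear in $1+\sigma^{-2}$, but the entropy constant is exponential in a power of it. We expect a polynomial entropy constant to be valid. For each fixed $p<2$, we also conjecture that $\nu_p$ has relaxation time $O_p(B)$ with no dependence on $\sigma$. We have proved neither statement.

## 5 Appendix

### 5.1 The Spectral Gap

We need two lemmas. The first allows arbitrary values of $F$ on $(B-1)$-sets, a freedom that is used again in Appendix 5.2.

**Lemma 5.1.** *Let $w$ be log-concave, let $V$ be a real function on subsets, and let $\nu\propto we^V$. Define a matrix $N(S)$, indexed by $S$, by*

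$$N_{ii}=1,\qquad N_{ij}=1-e^{\nabla_{ij}V(S)}\quad(i\ne j).$$

*Suppose $N(S)\succeq cI$ on the support of $\nu$, where $c>0$. Then every real function $F$ on subsets satisfies*

$$\operatorname{Var}_\nu F\le\frac1c\,\mathbb E_\nu\sum_{i\in S}(\nabla_iF)^2.$$

*In particular, the swap chain has spectral gap at least $c/B$.*

*Proof.* Scale $w$ so that $\nu=we^V$. Let $\varphi$ be a function on the support. For a $(B-1)$-set $R$ contained in a set of the support, let $\bar\varphi(R)$ be the $w$-average of $\varphi$ over the supersets of $R$. Define

$$g_i(S)=\varphi(S)-\bar\varphi(S-i),\qquad y_i(S)=e^{-\nabla_iV(S)}g_i(S),\qquad \mathcal L\varphi(S)=\sum_{i\in S}y_i(S).$$

For each $R$ we have $\sum_uw(R+u)(\varphi(R+u)-\bar\varphi(R))=0$. Therefore, whatever the values $F(R)$ are,

$$\mathbb E_\nu[F\mathcal L\varphi]=\sum_Re^{V(R)}\sum_uw(R+u)F(R+u)\big(\varphi(R+u)-\bar\varphi(R)\big)=\mathbb E_\nu\sum_{i\in S}y_i\nabla_iF.\tag{5}$$

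Extending $F$ by its $w$-averages in (5) shows that $\mathcal L$ is self-adjoint and positive semidefinite. A function in its kernel is unchanged by swaps within the support. The support consists of the bases of a matroid, so such a function is constant. We may thus choose $\varphi$ with $\mathcal L\varphi=F-\mathbb E_\nu F$.

For $i\neq j$,

$$\nu(S)\,e^{-\nabla_iV-\nabla_jV+\nabla_{ij}V}=w(S)e^{V(S-i-j)}.$$

Expanding the square of $\mathcal L\varphi$ therefore gives

$$\mathbb E_\nu(\mathcal L\varphi)^2=\mathbb E_\nu[y^\top Ny]+\sum_{|U|=B-2}e^{V(U)}\sum_{i\ne j}W^U_{ij}\,(g_ig_j)(U+i+j),\tag{6}$$

where $W^U_{ij}=w(U+i+j)$ for distinct $i,j\notin U$, and $W^U_{ii}=0$.

We claim that each inner sum is nonnegative. Fix $U$ with $W=W^U\ne0$ and discard the zero rows and columns. Put $\varphi_{ij}=\varphi(U+i+j)$ and $a_i=\bar\varphi(U+i)$. Adding a constant to $\varphi$ does not change $g$, so we may assume $a^\top W\mathbf 1=0$. Since $\mathbf 1^\top W\mathbf 1>0$ and $W$ has at most one positive eigenvalue, $a^\top Wa\le0$. Moreover, $\sum_jW_{ij}(\varphi_{ij}-a_i)=0$ for every $i$. Using these identities and the symmetry of $W$,

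$$\sum_{i\ne j}W_{ij}(\varphi_{ij}-a_i)(\varphi_{ij}-a_j)=\sum_{i\ne j}W_{ij}(\varphi_{ij}-a_i-a_j)^2-a^\top Wa\ge0.$$

This proves the claim.

By (6), $c\,\mathbb E_\nu\|y\|^2\le\operatorname{Var}_\nu F$. By (5) and Cauchy–Schwarz,

$$(\operatorname{Var}_\nu F)^2\le\mathbb E_\nu\|y\|^2\cdot\mathbb E_\nu\sum_{i\in S}(\nabla_iF)^2.$$

Together these give the variance inequality. The gap bound follows from (2). ∎

**Lemma 5.2.** *Let $L$ be $\kappa$-regular. Fix a set $S$, and put $C=L_S^{-1}$ and $\rho_{ij}=C_{ij}^2/(C_{ii}C_{jj})$. Then:*

*(i) $\exp(\nabla_{ij}\log\det L_S)=1-\rho_{ij}$ for $i\ne j$;*

*(ii) $0\prec C\preceq I$ and $C_{ii}\ge1/\kappa$;*

*(iii) $\rho\succeq\kappa^{-1}I$, and hence $\rho_{ij}\le1-1/\kappa$ for $i\neq j$.*

*Proof.* Jacobi's identity states that $\det L_{S\setminus J}=\det L_S\det C_J$. This gives (i). Together with (1) and $L\succeq I$, it gives (ii).

For (iii), take $x\in\mathbb R^S$ and set $X=\operatorname{diag}(x_i)$ and $D=\operatorname{diag}(x_i/C_{ii})$. Consider

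$$E_1=C^{1/2}DC^{1/2},\qquad E_2=C^{-1/2}XC^{1/2}.$$

In the Frobenius inner product,

$$\|E_1\|^2=\operatorname{tr}(CDCD)=x^\top\rho x,\qquad \langle E_1,E_2\rangle=\operatorname{tr}(DXC)=\|x\|^2.$$

Since $XL_SX\succeq0$ and $C\preceq I$,

$$\|E_2\|^2=\operatorname{tr}(XL_SXC)\le\operatorname{tr}(XL_SX)\le\kappa\|x\|^2.$$

Cauchy–Schwarz gives $x^\top\rho x\ge\|x\|^2/\kappa$. Taking $x=e_i-e_j$ gives the bound on $\rho_{ij}$. ∎

*Proof of Theorem 3.2.* Apply Lemma 5.1 with $V(S)=r\log\det L_S$. The off-diagonal entries of $N$ are $\psi(\rho_{ij})$, where $\psi(t)=1-(1-t)^r$. For $0\le r\le1$, the Taylor coefficients of $\psi$ at zero are nonnegative.

The matrix $\rho-\kappa^{-1}I$ is positive semidefinite and has entries in $[0,1)$. By the Schur product theorem, applying $\psi$ entrywise preserves positive semidefiniteness. The resulting matrix has diagonal $1-\kappa^{-r}$, so it equals $N-\kappa^{-r}I$. Lemma 5.1 therefore applies with $c=\kappa^{-r}$. ∎

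### 5.2 Entropy Factorization

Put $\lambda=2\kappa$. The next three lemmas concern the following setting.

**(∗)** The weight $w$ is log-concave, of any degree. The symmetric matrix $A$ satisfies $A\succeq I$ and $A_{xx}\le\lambda-1$. For some $0<\tau\le1$, we set $M=I+\tau A$ and $\nu(S)\propto w(S)\det M_S$.

The matrix $M$ is $\lambda$-regular. For any set $S$ and $i\in S$, define

$$q_i(S)=(A_SM_S^{-1})_{ii}=\frac{1-(M_S^{-1})_{ii}}\tau.$$

For $i\notin S$, put $q_i(S)=0$. Since $\frac12I\preceq A_SM_S^{-1}\preceq A_S$,

$$\tfrac12\le q_i(S)\le\lambda\qquad(i\in S).\tag{7}$$

These quantities will be the rates at which hidden points are revealed. It is essential that the bounds below are uniform as $\tau\to0$.

**Lemma 5.3.** *In setting (∗), let $u\in\mathbb R^{\mathcal X}$ and $G(S)=\sum_iu_iq_i(S)$. For every set $S$,*

$$\sum_{j\in S}(\nabla_jG)^2\le4\lambda^4\sum_{i\in S}u_i^2,\qquad \max_{j\in S}\sum_{l\in S-j}|\nabla_{jl}G|\le6\lambda^4\|u\|_\infty.$$

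*Proof.* Write $C=M_S^{-1}$, $U=\operatorname{diag}(u_i:i\in S)$, $Y=CUC$ and $\epsilon=\|u\|_\infty$. Let $\rho$ be the matrix of Lemma 5.2 for $M$. Since $0\preceq I-C\preceq I$,

$$\sum_{l\ne j}C_{jl}^2\le\|(I-C)e_j\|^2\le(I-C)_{jj}\le\tau\lambda.\tag{8}$$

The inverse of $M_{S\setminus J}$, padded with zeros, is $C-C_{\cdot J}C_J^{-1}C_{J\cdot}$. As $\tau G(S)=\operatorname{tr}U-\operatorname{tr}(UC)$, it follows that

$$\tau G(S\setminus J)=\tau G(S)-\sum_{j\in J}u_j+\operatorname{tr}(C_J^{-1}Y_J).\tag{9}$$

Taking $J=\{j\}$ gives

$$\nabla_jG=u_jq_j-\frac1{C_{jj}}\sum_{i\ne j}\frac{C_{ij}^2}\tau\,u_i.$$

By (8), the symmetric matrix with zero diagonal and entries $C_{ij}^2/\tau$ has row sums at most $\lambda$. Its operator norm is therefore at most $\lambda$. Since $q_j\le\lambda$ and $1/C_{jj}\le\lambda$, we obtain $\|\nabla G\|_2\le(\lambda+\lambda^2)\|u_S\|_2$. This proves the first bound.

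Applying (9) with $J=\{j,l\}$, $\{j\}$ and $\{l\}$ gives

$$\tau\nabla_{jl}G=\frac1{1-\rho_{jl}}\left[\rho_{jl}\Big(\frac{Y_{jj}}{C_{jj}}+\frac{Y_{ll}}{C_{ll}}\Big)-\frac{2C_{jl}Y_{jl}}{C_{jj}C_{ll}}\right].$$

We have $|Y_{jj}|\le\epsilon(C^2)_{jj}\le\epsilon C_{jj}$. Lemma 5.2 then yields

$$\tau|\nabla_{jl}G|\le2\lambda^3\big(\epsilon C_{jl}^2+|C_{jl}Y_{jl}|\big).$$

Next, $Y-U=CU(C-I)+(C-I)U$ and $Ue_j=u_je_j$. Hence

$$\Big(\sum_{l\ne j}Y_{jl}^2\Big)^{1/2}\le\|(Y-U)e_j\|\le2\epsilon\|(I-C)e_j\|\le2\epsilon\sqrt{\tau\lambda}.$$

Summing over $l\ne j$, and using (8) and Cauchy–Schwarz, gives

$$\tau\sum_{l\ne j}|\nabla_{jl}G|\le2\lambda^3(\epsilon\tau\lambda+2\epsilon\tau\lambda)=6\lambda^4\epsilon\tau.\qquad∎$$

The next two proofs use the Gibbs variational inequality

$$\mathbb E_\pi F\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^F.\tag{10}$$

In both lemmas, $\pi$ is a distribution with the same support as $\nu$. Sums over $i$ omit points that lie in no set of the support.

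**Lemma 5.4.** *In setting (∗), let $\alpha_i=\pi(i\in S)$ and $\beta_i=\nu(i\in S)$. Then $\sum_i\operatorname{kl}(\alpha_i,\beta_i)\le\lambda\,\mathrm{KL}(\pi\|\nu)$.*

*Proof.* For $z>0$, let $\Psi(z)=\log\mathbb E_\nu\prod_{i\in S}z_i^{1/\lambda}$. By (F1), tilting $\nu$ by this product gives another distribution in setting (∗). Let $m$ and $\Sigma$ be the mean and covariance of the indicator vector of $S$ under the tilted distribution.

Apply Lemmas 5.1 and 5.2 to the functions $F(S)=\sum_{i\in S}h_i$. They give $\Sigma\preceq\lambda\operatorname{diag}(m)$. Consequently,

$$\big(z_iz_j\partial_i\partial_j\Psi\big)_{ij}=\lambda^{-2}\Sigma-\lambda^{-1}\operatorname{diag}(m)\preceq0.$$

Thus $\Psi$ is concave. Its tangent at $z=\mathbf 1$ gives $\Psi(z)\le\lambda^{-1}\sum_i\beta_i(z_i-1)$. Now use (10) with $F(S)=\lambda^{-1}\sum_{i\in S}\log z_i$ and $z_i=\alpha_i/\beta_i$. ∎

**Lemma 5.5.** *In setting (∗), let $x_i=\mathbb E_\pi q_i$ and $y_i=\mathbb E_\nu q_i$. Then*

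$$\sum_i\operatorname{kl}(x_i,y_i)\le1500\lambda^7\,\mathrm{KL}(\pi\|\nu).$$

*Proof.* **Step 1: a Laplace transform bound.** Suppose $\|u\|_\infty\le\epsilon_0:=1/(24\lambda^5)$. Define $G$ as in Lemma 5.3, and put $Q(S)=\sum_{i\in S}u_i^2$. For $0\le s\le1$, a subscript $s$ refers to the distribution proportional to $\nu e^{sG}$.

For $V=\log\det M_S+sG$, the off-diagonal entries of the matrix in Lemma 5.1 are

$$N_{jl}=\rho_{jl}+(1-\rho_{jl})\big(1-e^{s\nabla_{jl}G}\big).$$

We have $|1-e^t|\le2|t|$ for $|t|\le1$. By Lemma 5.3, the symmetric matrix $N-\rho$ has absolute row sums at most $12\lambda^4\epsilon_0=1/(2\lambda)$. Since $\rho\succeq I/\lambda$, it follows that $N\succeq I/(2\lambda)$. Lemmas 5.1 and 5.3 give

$$\operatorname{Var}_sG\le8\lambda^5\,\mathbb E_sQ,\qquad \operatorname{Var}_sQ\le2\lambda\epsilon_0^2\,\mathbb E_sQ.$$

Therefore

$$\frac d{ds}\mathbb E_sQ=\operatorname{Cov}_s(Q,G)\le4\lambda^3\epsilon_0\,\mathbb E_sQ\le\tfrac16\mathbb E_sQ.$$

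Integrating, and then using (7), gives $\mathbb E_sQ\le2\mathbb E_\nu Q\le4\sum_iu_i^2y_i$.

The second derivative of $s\mapsto\log\mathbb E_\nu e^{sG}$ is $\operatorname{Var}_sG$, which is thus at most $32\lambda^5\sum_iu_i^2y_i$. Taylor's formula and (10) yield

$$\sum_iu_i(x_i-y_i)\le\mathrm{KL}(\pi\|\nu)+16\lambda^5\sum_iu_i^2y_i.\tag{11}$$

**Step 2: bounded ratios.** Put $\Gamma=(2e\lambda)^2$ and $J=\{i:x_i\le\Gamma y_i\}$. Let $\theta=\epsilon_0/\Gamma$. In (11), take $u_i=\theta(x_i-y_i)/y_i$ for $i\in J$ and $u_i=0$ otherwise. Then $\|u\|_\infty\le\epsilon_0$ and $16\lambda^5\theta\le1/2$. Hence

$$\sum_{i\in J}\operatorname{kl}(x_i,y_i)\le\sum_{i\in J}\frac{(x_i-y_i)^2}{y_i}\le\frac2\theta\,\mathrm{KL}(\pi\|\nu)=192e^2\lambda^7\,\mathrm{KL}(\pi\|\nu).$$

**Step 3: large ratios.** Let $i\notin J$, and use the notation of Lemma 5.4. By (7), $\alpha_i\ge x_i/\lambda$ and $\beta_i\le2y_i$. Thus

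$$\frac{\alpha_i}{\beta_i}\ge\frac{x_i}{2\lambda y_i}\ge e\sqrt{x_i/y_i}.$$

Since $x_i\ge y_i$, this implies

$$\operatorname{kl}(\alpha_i,\beta_i)\ge\alpha_i\Big(\log\frac{\alpha_i}{\beta_i}-1\Big)\ge\frac{x_i}{2\lambda}\log\frac{x_i}{y_i}\ge\frac{\operatorname{kl}(x_i,y_i)}{2\lambda}.$$

By Lemma 5.4, these indices contribute at most $2\lambda^2\,\mathrm{KL}(\pi\|\nu)$. Finally, $192e^2\lambda^7+2\lambda^2\le1500\lambda^7$. ∎

*Proof of Theorem 3.3.* Set $A=2L-I$. Then $A\succeq I$, $A_{xx}\le\lambda-1$, and

$$\nu(S)=w(S)\det(I+A_S)/Z$$

for a normalizing constant $Z$. By homogeneity and continuity, it suffices to prove (3) for $f=\pi/\nu$, where $\pi$ has the same support as $\nu$.

**The hidden process.** Given $S$, draw a subset of $S$ with probability proportional to the corresponding principal minor of $A$. Reveal each of its points at an independent uniform time in $[0,1]$. Let $A^{(T)}$ denote the Schur complement of $A_T$ in $A$, and put $\tau=1-t$. The probability that the set revealed by time $t$ is $T\subseteq S$ equals

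$$k_t(T\mid S)=\frac{t^{|T|}\,\det A_T\,\det\big(I+\tau A^{(T)}_{S\setminus T}\big)}{\det(I+A_S)}.\tag{12}$$

This follows from $\det A_{T\cup J}=\det A_T\det A^{(T)}_J$ and the expansion of $\det(I+\cdot)$ in principal minors.

If $S\sim\nu$, the conditional law of $S$ given $T$ is therefore proportional to

$$w(S)\det\big(I+\tau A^{(T)}_{S\setminus T}\big),\qquad S\supseteq T.$$

Schur complementation preserves the bound $A\succeq I$ and does not increase diagonal entries. So, for $t<1$, the conditional law of $S\setminus T$ is in setting (∗). Denote its rates by $q_i^T$.

The definition of these rates and the expansion in principal minors give

$$k_t(T\mid S)\,q_i^T(S\setminus T)=k_t(T+i\mid S)/t\qquad(i\in S\setminus T).$$

Differentiating (12), for $0<t<1$, now yields

$$\partial_tk_t(T\mid S)=\sum_{i\in T}k_t(T-i\mid S)\,q_i^{T-i}-k_t(T\mid S)\sum_{i\in S\setminus T}q_i^T.\tag{13}$$

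**Conservation of entropy.** Let $\pi_t$ and $\nu_t$ be the laws of the revealed set when $S\sim\pi$ and $S\sim\nu$. Define

$$\Phi(t)=\sum_T\pi_t(T)\,\mathrm{KL}\big(\pi(\cdot\mid T)\,\|\,\nu(\cdot\mid T)\big),$$

where the conditioning is on the set revealed by time $t$. By the chain rule,

$$\Phi(t)=\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\pi_t\|\nu_t).$$

The ratio $h=\pi_t/\nu_t$ lies between $\min f$ and $\max f$. Hence $\Phi$ is continuous on $[0,1]$, and $\Phi(0)=\operatorname{Ent}_\nu f$.

By (13), $\pi_t$ and $\nu_t$ satisfy forward equations in which $T$ moves to $T+i$ at the respective rates

$$x_i(T)=\mathbb E_\pi[q_i^T\mid T],\qquad y_i(T)=\mathbb E_\nu[q_i^T\mid T].$$

For transitions of positive rate, put $z_i(T)=h(T+i)/h(T)$. Then

$$\frac d{dt}\mathrm{KL}(\pi_t\|\nu_t)=\sum_T\pi_t(T)\sum_i\big[x_i\log z_i-y_i(z_i-1)\big]\le\sum_T\pi_t(T)\sum_i\operatorname{kl}(x_i,y_i).$$

The inequality holds because $\operatorname{kl}(x,y)=\sup_{z>0}[x\log z-y(z-1)]$. Applying Lemma 5.5 to each conditional law bounds the last expression by $1500\lambda^7\Phi(t)$. Thus $\Phi'\ge-1500\lambda^7\Phi$, and

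$$\operatorname{Ent}_\nu f\le C_\kappa\Phi(1).\tag{14}$$

**The terminal distribution.** At $t=1$, the joint weight of $(S,T)$ under $\nu$ is

$$m_T(S)=\mathbf 1\{T\subseteq S\}\,w(S)\det A_T/Z.$$

For fixed $T$, this is a multiple of a contraction of $w$. By (F3),

$$\Phi(1)=\sum_T\operatorname{Ent}_{m_T}f\le\sum_{|R|=B-1}\ \sum_{T\subseteq R}\operatorname{Ent}_{m_T|R}f.$$

Sets $T$ of size $B$ contribute zero, because $m_T$ is then a point mass.

Fix $R$. The measures $m_T|R$, for $T\subseteq R$, are all multiples of $w|R$. Their sum assigns to $R+u$ the weight

$$w(R+u)\det(I+A_R)/Z\le\nu(R+u).$$

Since $\operatorname{Ent}_m$ is homogeneous and nondecreasing in $m$, the inner sum is at most $\operatorname{Ent}_{\nu|R}f$. Combining this with (14) proves (3). ∎

### 5.3 The Tempered Sampler

*Proof of Theorem 3.1.* **(a), (b).** For $p\le1$, the distribution $\nu_p$ is log-concave by (F2). Use Theorem 3.2 with $r=0$, and use (F3). For $1<p\le2$, apply Theorem 3.2 with $w(S)=\det L_S$ and $r=p-1$. Then apply Theorem 3.3 with $w(S)=\det(L_S)^{p-1}$.

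**(c).** Store the batch in $B$ labelled positions, so that each step refreshes a uniformly random position. With probability at least $1-\varepsilon/2$, every position is refreshed during the first $\lceil B\log(2B/\varepsilon)\rceil$ steps. Condition on any sequence of positions with this property.

By (1), a refresh selects a specified point with probability at most $\kappa^2/(n-B+1)$, whatever the past. Apply this to the last refresh of each position. The conditional law $\pi$ of the batch satisfies

$$\pi(S)\le B!\Big(\frac{\kappa^2}{n-B+1}\Big)^B.$$

On the other hand, $\nu_p(S)\ge\kappa^{-2B}B!/n^B$. Since $n\le B(n-B+1)$,

$$\mathrm{KL}(\pi\|\nu_p)\le B\log(\kappa^4B)\le\kappa^4B^2.$$

By (4), the remaining steps reduce this to at most $\varepsilon^2/2$. Pinsker's inequality gives total variation distance at most $\varepsilon/2$. Adding the probability of the excluded sequences proves (c).

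**(d).** On the supersets of a fixed $R$, the function $F$ has range at most $1$. Its variance under any distribution on these sets is therefore at most $1/4$. Let $\psi$ be the logarithm of its Laplace transform under $\nu|R$. Then, for $s\geq0$,

$$\frac{\operatorname{Ent}_{\nu|R}e^{sF}}{\sum_{S\supset R}\nu(S)e^{sF(S)}}=\int_0^st\psi''(t)\,dt\le\frac{s^2}8.$$

Each batch contains $B$ sets $R$. So (3) gives $\operatorname{Ent}_\nu e^{sF}\le\frac18C_\kappa Bs^2\,\mathbb Ee^{sF}$. Equivalently, the derivative of $s^{-1}\log\mathbb Ee^{sF}$ is at most $C_\kappa B/8$. Integrating gives

$$\log\mathbb Ee^{s(F-\mathbb EF)}\le C_\kappa Bs^2/8.$$

Markov's inequality with $s=4t/(C_\kappa B)$ finishes the proof. ∎

### 5.4 Exponents Above Two

*Proof of Theorem 3.4(a).* Put $\delta=p-2$. In Lemma 5.1, take $w(S)=\det L_S$ and $V(S)=(1+\delta)\log\det L_S$. For $i\ne j$,

$$0\le N_{ij}-\rho_{ij}=(1-\rho_{ij})-(1-\rho_{ij})^{1+\delta}\le\delta\rho_{ij}.$$

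Lemma 5.2(ii) gives $\sum_j\rho_{ij}\le\kappa(C^2)_{ii}/C_{ii}\le\kappa$. Thus $\|N-\rho\|\le\delta\kappa$, and $N\succeq(\kappa^{-1}-\delta\kappa)I$. ∎

*Proof of Theorem 3.4(b).* Let $K$ be the Gram matrix of two orthonormal bases of $\mathbb R^B$: the standard basis and a Haar-random basis. The distribution $\nu_p$ is proportional to the weight $\det(\sigma^2I+K_S)^p$. Each of the two bases is a batch of weight at least $1$. Call a batch *balanced* if it contains $B/2$ vectors from each basis. We show that the total weight $Z_{\rm bal}$ of balanced batches is exponentially small in expectation.

Let $T$ contain $a\le B/2$ standard vectors and $b\le B/2$ random ones. Expose the random vectors in order. The $i$-th is uniform on the unit sphere of a space of dimension $B-i+1$. The orthogonal complement of the $a$ standard vectors and the previous random vectors is almost surely a subspace of that space, of dimension $B-a-i+1$. Hence $\det K_T$ is a product of independent variables with laws

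$$\operatorname{Beta}\Big(\frac{B-a-i+1}2,\frac a2\Big),\qquad i=1,\dots,b.$$

These variables are identically $1$ if $a=0$. Writing $j=B-a-b$, we obtain

$$\mathbb E\det K_T=\frac{(B-a)!\,(B-b)!}{j!\,B!}\le\binom B{B/2}^{-1}\frac{B^j}{j!}.$$

Let $m=\lceil p\rceil$. A variable $X\sim\operatorname{Beta}(\alpha,\beta)$ satisfies

$$\mathbb EX^m=\prod_{l=0}^{m-1}\frac{\alpha+l}{\alpha+\beta+l}\le\Big(1+\frac m\alpha\Big)^m(\mathbb EX)^m.$$

The values of $2\alpha$ above are distinct integers between $1$ and $B$. Therefore

$$\|\det K_T\|_{L^p}\le\prod_{l=1}^B\Big(1+\frac{2m}l\Big)\,\mathbb E\det K_T\le(eB)^{2m}\,\mathbb E\det K_T.$$

For a balanced $S$, expand $\det(\sigma^2I+K_S)=\sum_{T\subseteq S}\sigma^{2(B-|T|)}\det K_T$. Minkowski's inequality gives

$$\|\det(\sigma^2I+K_S)\|_{L^p}\le(eB)^{2m}\binom B{B/2}^{-1}\sum_{j\ge0}\frac{(\sigma B)^{2j}}{j!^2}\le(eB)^{2m}\binom B{B/2}^{-1}e^{2\sigma B}.$$

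There are $\binom B{B/2}^2$ balanced batches, and $2p\sigma\le(p-2)/2$. Hence

$$\mathbb EZ_{\rm bal}\le(eB)^{2mp}\binom B{B/2}^{2-p}e^{2p\sigma B}\le B^{O_p(1)}e^{-(p-2)(\log2-1/2)B}.$$

Since $\log2-1/2>1/6$, for large $B$ some choice of the second basis has $Z_{\rm bal}\le\frac12e^{-(p-2)B/6}$. Fix that choice.

Divide the unbalanced batches into two classes, according to which basis supplies the majority. One class $\mathcal A$ has probability at most $1/2$, and its total weight is at least $1$. Every swap that leaves $\mathcal A$ enters a balanced batch. By stationarity, the flow out of $\mathcal A$ is at most

$$\nu_p(\text{balanced})\le Z_{\rm bal}\,\nu_p(\mathcal A).$$

Testing the spectral gap on the indicator of $\mathcal A$ bounds it by $2Z_{\rm bal}$. ∎

### 5.5 Noise-Free Volume Sampling

*Proof of Corollary 3.5.* Discard zero vectors. Lewis's theorem [17] provides an invertible linear change of coordinates after which

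$$\sum_x\|v_x\|^{2p-2}v_xv_x^\top=I.$$

This change does not affect $\mu$. Put $u_x=v_x/\|v_x\|$ and $\omega_x=\|v_x\|^{2p}/B$. Then $\omega$ is a probability distribution, and $\sum_x\omega_xu_xu_x^\top=I/B$. Let $K$ be the Gram matrix of the $u_x$. We have

$$\mu(S)\propto\det(K_S)^p\prod_{x\in S}\omega_x.$$

Define

$$\nu(S)\propto\det(K_S+B^{-2}I)^p\prod_{x\in S}\omega_x.$$

Apply Theorem 3.2 with $L=I+B^2K$, $r=p-1$ and $w(S)=\det L_S\prod_{x\in S}\omega_x$. This gives the stated relaxation time.

Accept $S\sim\nu$ with probability $\big(\det K_S/\det(K_S+B^{-2}I)\big)^p$. An accepted set has law $\mu$. It remains to bound the acceptance probability.

Let $G_l$ be the Gram matrix of $l$ independent vectors $u_x$ with $x\sim\omega$, and put $D_l=\|\det G_l\|_{L^p}$. The squared distance from a fresh vector to any fixed $l$-dimensional subspace has mean $(B-l)/B$. By Jensen's inequality, $D_{l+1}\ge D_l(B-l)/B$. Thus $D_{B-j}\le D_BB^j/j!$. Expanding in principal minors gives

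$$\|\det(G_B+B^{-2}I)\|_{L^p}\le\sum_{j=0}^B\binom BjB^{-2j}D_{B-j}\le D_B\sum_{j\ge0}\frac1{j!^2}\le eD_B.$$

Tuples with a repeated point contribute nothing to $D_B$, and contribute a nonnegative amount to the left side. The normalizing constant in the formula for $\mu$ is therefore $D_B^p/B!$, while that of $\nu$ is at most $e^pD_B^p/B!$. The acceptance probability is their ratio, which is at least $e^{-p}$. ∎
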